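# Online Coloring and Hereditary Constraints with a Corrupted Sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** An online algorithm is shown a random $p$-fraction of its $n$ requests in advance. An adversary who sees this sample, but not the algorithm's coins, alters $k$ of its members and chooses the arrival order. We determine, up to polylogarithmic factors, the worst-case ratio in this model when the constraints are only assumed to be hereditary.

For graph coloring, hypergraph coloring, vector bin packing and every other hereditary partitioning problem, we give an $O((k+1)\log^2 n/p)$-competitive algorithm when $k$ is known. For graph coloring this is optimal up to polylogarithmic factors. If the false requests come from a universe of size $N$ fixed before sampling, corruption adds only $O(k\log N/p)$ parts, and $k$ need not be known. Both results follow from one algorithm for a more general assignment problem. For that problem, with $n$ actions per request, no corruption and $n^{-1/4}\le p\le 1/2$, our bound is tight up to a factor $O(\log\log n)$.

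These algorithms take exponential time and test feasibility only on requests they have seen. For graph coloring we also give a polynomial-time reduction to any offline coloring algorithm.

## 1 Introduction

In the model of *online algorithms with a sample* (OAS), a random $p$-fraction of the input is available before the online phase starts [KNR20, AFGS22]. Hebbar, Kumar, Levin, Naor and Panigrahi [HKLNP26] added an adversary who corrupts $k$ sampled requests. They observed that this adversary can conceal about $k/p$ requests, so worst-case lower bounds for inputs of that length still apply. They then gave essentially matching algorithms for covering problems, facility location and Steiner tree.

All of these problems have polylogarithmic competitive ratios even without a sample. They also have the property that an earlier purchase never makes a later request harder to serve. The general reduction of Gupta, Kehne and Levin [GKL24] relies on this property, and it needs a random-order algorithm as well.

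Graph coloring has neither feature. Every decision removes options from future vertices, and the worst-case ratio is $\Omega(n/\log^2 n)$ even with randomization and unlimited computation [HS94]. This raises a question: *can a sample, even a corrupted one, replace $n$ by about $k/p$ when decisions obstruct one another in arbitrary ways?* We show that it can, provided that discarding requests preserves feasibility.

### 1.1 Our Results

In *online hereditary assignment*, each request must receive one of $m$ actions. The constraints are arbitrary, except that restricting a feasible assignment leaves it feasible. The input is promised to be *solvable*, meaning that one feasible assignment serves all of it. The algorithm may spread the requests over several *copies*, each of which must stay feasible, and it tries to use few copies. It sees the constraints only among requests that have been sampled or have arrived. Section 2 gives the formal model.

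**Nearly tight bounds.** Without a sample, $\Omega(n)$ copies can be necessary already for $m=2$ (see Section 4).

**Theorem 1.1 (Hereditary Assignment).** *There is a randomized algorithm in the $(p,k)$-robust OAS model that, given $k$, serves every solvable input with*
$$O\Big(\frac{\log n}{p}\big((k+1)\log m+\log n\big)\Big)$$
*copies in expectation.*

**Theorem 1.2 (Lower Bounds).** *Let $p\le 1/2$ and $k<pn$. The following hold for every randomized algorithm.*

1. *For $k=0$, $m=n$ and $p\ge n^{-1/4}$, some solvable input forces $\Omega\big(\frac{\log^2 n}{p\log\log n}\big)$ copies in expectation.*
2. *For $m=2$, some solvable input forces the expected number of copies plus unserved requests to be $\Omega((k+1)/p)$.*
3. *For graph coloring, the competitive ratio is $\Omega(\kappa/\log^2\kappa)$, where $\kappa=(k+1)/p$.*

**Additive robustness.** Theorem 1.1 lets the adversary invent requests after seeing the sample. Suppose that it must instead select them from a universe fixed beforehand. It can then damage only slightly more requests than it can conceal.

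**Theorem 1.3 (Fixed Universe).** *Suppose that the input is solvable and that at most $k$ false requests, $k\ge1$, are selected from a universe of $N$ requests fixed before sampling. There is a randomized algorithm, knowing neither $k$ nor $N$, that uses $O(\log n\log(mn)/p)$ copies and leaves $O(k\log N/p)$ requests unserved in expectation.*

Thus corrupting an $\varepsilon$-fraction of the sample affects an $O(\varepsilon\log N)$-fraction of the input. The rest is served within the bound for a clean sample.

**Partitioning and coloring.** A *hereditary partitioning problem* asks to split the requests online into the fewest admissible sets. Singletons are admissible, and so are subsets of admissible sets. Examples are graph coloring, hypergraph coloring with any edge sizes, and vector bin packing in any dimension. In graph coloring, the edges inside the sample are given, and an arriving vertex reveals its edges to sampled and earlier vertices.

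**Theorem 1.4 (Partitioning).** *Every hereditary partitioning problem has a randomized $O((k+1)\log^2 n/p)$-competitive algorithm in the $(p,k)$-robust OAS model with known $k$. If the false requests come from a fixed universe of size $N$, then $O\big((\mathrm{OPT}\cdot\log^2 n+k\log N)/p\big)$ parts suffice in expectation, and $k$ need not be known.*

The algorithms above take exponential time. For graphs this can be avoided.

**Theorem 1.5 (Efficient Coloring).** *Suppose that a polynomial-time offline algorithm colors every induced subgraph of the input with at most $c$ colors. Given $c$ and $k$, a randomized polynomial-time algorithm in the $(p,k)$-robust OAS model uses $O\big((k+1)c\log^7 n/p\big)$ colors in expectation.*

For 3-colorable graphs and constant $p$ and $k$, the offline algorithm of [KTY24] gives $\widetilde O(n^{0.19747})$ colors. Without a sample, the online algorithm of [Vis92] uses $\widetilde O(\sqrt n)$.

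**Notation.** We write $\log$ for $\log_2$. We assume that $n\ge2$ and that $pn$ is a positive integer.

### 1.2 Techniques and Overview

**Reserving and forgetting.** Each copy keeps room for a secret random subset $T$ of the sample, and accepts a request only if it fits alongside $T$. The danger is overfitting: after a few decisions, the copy may have room for $T$ and for nothing else.

We prevent this by deleting a request from $T$ when its presence becomes too easy to infer from the rest of the copy's state. An entropy argument shows that each decision causes $O(\log m)$ deletions on average. The deletion rule also acts monotonically on probability distributions. This lets us compare the actual run with one in which an arriving request $x$ had been sampled. If $x$ would probably have survived in that run, then the actual run accepts $x$ with constant probability.

**From the sample to the input.** Each copy is offered only a small random fraction of the arrivals. An exponential-moment bound transfers its guarantee from the sample to the whole input. The bound is strong enough for a union bound over all offer sequences, so the arrival order may depend on the sample. Extending the union bound over the possible corruptions gives Theorem 1.3. For Theorem 1.1, each copy thins the sample enough that it probably avoids every corruption.

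### 1.3 Related Work

**Downward-closed constraints.** The closest technique is Rubinstein's secretary algorithm [Rub16]. It also tests arrivals against a shrinking sample and takes a union bound over short histories. There, random order pairs each arrival with an exchangeable sampled element, which tells the algorithm what to forget. Our model provides no such pairing. Exposing a sample sequentially, as in Lemma 2.4, is a standard device [KKT95, GHK+14]. The deletion rule is related in spirit to individual privacy filters [FZ21] and to average sensitivity [VY21].

**Samples and robustness.** The concealment argument, and the use of a clean $1/k$-fraction of a corrupted sample, come from [HKLNP26]. See [BV25] for subsampling as a general defense against adaptive corruption, and [FSW26] for resource allocation from samples.

**Coloring.** The lower bound of [HS94] is nearly matched in [KYY26]. For random arrival order, [YY26] obtains ratio $\widetilde O(n^{2/3})$. Deriving color lists from a small colored set, as in Section 3.2, is an idea from property testing [GGR98, AK02]. The layered instance in Section 4 is inspired by the lower bound for coloring inductive graphs [Ira94].

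## 2 Online Hereditary Assignment

An *assignment* is a partial map from requests to $[m]$, where $m\ge2$. The *feasible* assignments form a family that contains the empty assignment and is closed under restriction.

An assignment $A$ *has room for* a set $T$ if $A$ extends to a feasible assignment whose domain contains $T$. The set $T$ may meet the domain of $A$. A set is *solvable* if the empty assignment has room for it.

The $(p,k)$-robust model proceeds as follows.

1. The adversary fixes a solvable set $X$ of $n$ requests and the feasible assignments on it.
2. A uniformly random set $S\subseteq X$ of size $pn$ is drawn.
3. Seeing $S$, the adversary replaces at most $k$ of its members to obtain $S'$. It extends the feasible family hereditarily to any new requests, and it chooses an order of $X$.
4. The algorithm receives $n,m,p$ and $S'$. As each request arrives, it irrevocably chooses a copy and an action. It may test any assignment on $S'$ and the arrivals so far for feasibility.

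The adversary does not see the algorithm's coins. In the *fixed-universe* version, step 1 defines feasibility on a set $\Omega\supseteq X$ of size $N$, and step 3 must choose $S'\subseteq\Omega$.

Our upper bounds hold for any arrival sequence of distinct requests from $X$. In particular, they cover the convention in which only $X\setminus S$ arrives.

### 2.1 $p$-Sample Model

#### 2.1.1 The Algorithm

The algorithm takes a set $Z$ of requests and an integer $r\ge1$. Without corruption we use $Z=S$ and $r=1$. Put
$$K=\frac{8r\log(m+1)+20\ln n}{p},\qquad M=\lceil 12K\rceil,\qquad R=\lceil 11\ln n\rceil .$$
To draw an *$r$-pool* of $Z$, choose $u$ uniformly from $[1/2,1]$, and then keep each member of $Z$ independently with probability $u/r$.

In the offline phase, create $R$ layers of $M$ copies. Each copy independently draws an $r$-pool $U$ of $Z$, a uniformly random order of $U$, and a uniformly random subset $T\subseteq U$. Its assignment $A$ starts empty.

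In the online phase, offer each request to a uniformly random copy in the first layer. If it is declined, offer it to a random copy in the next layer, and so on. A request declined in every layer is *left over*.

A copy handles an offer $x$ in two steps.

**(a) Decide.** If $A$ has room for $T\cup\{x\}$, accept $x$ and give it the smallest action after which $A$ still has room for $T$. Otherwise decline.

**(b) Forget.** Consider each $s\in U$ in order. Let $\nu$ be the distribution of the state $(A,T)$ at this moment, with the ordered pool and the sequence of offers treated as fixed. If $s\in T$, put
$$a=\nu(A,T),\qquad b=\nu(A,T\setminus\{s\}).$$
If $a>2b$, delete $s$ from $T$ with probability $(a-2b)/(3a)$.

The copy computes $\nu$ by enumerating its own random choices. This involves only the requests in $U$ and those already offered to it.

#### 2.1.2 Analysis

The assignment $A$ is always feasible. If $U$ is solvable, then $A$ always has room for $T$.

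The forgetting step for $s$ acts on pairs of states that differ only in whether $s\in T$. It changes their probabilities by
$$(a,b)\longmapsto\Big(\min\big\{a,\tfrac23(a+b)\big\},\ \max\big\{b,\tfrac13(a+b)\big\}\Big).\tag{1}$$
This map is coordinatewise monotone and positively homogeneous. It never decreases $b$, and its output satisfies $a\le2b$.

Throughout, $\beta$ denotes a sequence of distinct requests from $X$.

**Lemma 2.1 (Few Deletions).** *For a fixed ordered pool and offer sequence $\beta$, the expected number of deletions is at most $|\beta|\log(m+1)$.*

*Proof.* Consider the conditional entropy $\Phi=H(T\mid A)$, in bits. It starts at $|U|$ and never exceeds $|U|$.

In step (a), the new assignment determines the old one. Given the old one, it takes at most $m+1$ values. Hence $\Phi$ falls by at most $\log(m+1)$.

Step (b) preserves the distribution of $A$, so $\Phi$ changes by the same amount as $H(A,T)$. When mass $z$ is moved from $a$ to $b$, the derivative of the entropy is $\log\frac{a-z}{b+z}$. This is at least $1$ for $0<z\le(a-2b)/3$. So each forgetting step raises $\Phi$ by at least the probability that it deletes a request.

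The total rise is at most the total fall, which proves the lemma. ∎

For a solvable pool $U$ and $s\in U$, let $g_s(U,\beta)$ be the probability that $s$ is deleted while $\beta$ is processed, given that $s$ starts in $T$. This probability includes the random order of $U$. For an unsolvable pool, set $g_s(U,\beta)=1$. Each $s$ starts in $T$ with probability $1/2$, so Lemma 2.1 gives
$$\sum_{s\in U}g_s(U,\beta)\le 2|\beta|\log(m+1)\qquad\text{for solvable }U.\tag{2}$$

The next lemma is the main step.

**Lemma 2.2 (Acceptance).** *Let $x$ be any request. After a copy with pool $U$ has processed any fixed prefix of $\beta$,*
$$\Pr\big[A\text{ has room for }T\cup\{x\}\big]\ \ge\ \tfrac12-\tfrac32\,g_x(U\cup\{x\},\beta).$$

*Proof.* The bound is trivial if $U\cup\{x\}$ is unsolvable, so assume that it is solvable. If $x\in U$, the event holds whenever $x\in T$, and this has probability at least $(1-g_x(U,\beta))/2$.

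Now let $x\notin U$. Fix an order of $U\cup\{x\}$ and give $U$ the induced order. Let $\nu$ and $\nu^+$ be the state distributions for the pools $U$ and $U\cup\{x\}$. For $T\subseteq U$, define
$$\nu^0(A,T)=2\nu^+(A,T),\qquad \nu^1(A,T)=2\nu^+(A,T\cup\{x\}).$$
We claim that, initially and after each offer has been processed,
$$\nu\le\nu^0\qquad\text{and}\qquad\nu^1\le2\nu^0\qquad\text{pointwise.}\tag{3}$$
Initially the three measures are equal.

For the first inequality, step (a) pushes $\nu$ and $\nu^0$ forward by the same map on states. The forgetting step for $s\in U$ applies the same monotone map (1) to both. The forgetting step for $x$ occurs only in the larger run, and it can only increase $\nu^0$.

The second inequality holds just after the forgetting step for $x$. Each remaining step of that pass applies (1) separately to $\nu^0$ and $\nu^1$. Monotonicity and homogeneity therefore preserve the inequality. This proves (3).

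Let $\gamma$ be the probability that $x$ has been deleted so far in the larger run, given that it started in $T$. The total masses of $\nu,\nu^0,\nu^1$ are $1,\ 1+\gamma,\ 1-\gamma$. By (3), $\nu^0-\nu$ is a nonnegative measure of mass $\gamma$.

Let $\mathcal G$ be the set of states in which $A$ has room for $T\cup\{x\}$. Since $U\cup\{x\}$ is solvable, $\nu^1$ is supported on $\mathcal G$. Hence
$$1-\gamma=\nu^1(\mathcal G)\le2\nu^0(\mathcal G)\le2\nu(\mathcal G)+2\gamma .$$
So $\nu(\mathcal G)\ge\frac12-\frac32\gamma$. The average of $\gamma$ over the order is at most $g_x(U\cup\{x\},\beta)$. ∎

Define
$$G_x(Z,\beta)=\mathbb E\,\big[g_x(U\cup\{x\},\beta)\big],$$
where $U$ is an $r$-pool of $Z$. We bound the sum of these quantities first over $Z$ and then over $X$.

**Lemma 2.3.** *If $Z$ is solvable, then $\sum_{x\in Z}G_x(Z,\beta)\le4r|\beta|\log(m+1)$.*

*Proof.* Conditioned on $u$,
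$$\mathbb E\sum_{s\in U}g_s(U,\beta)=\frac ur\sum_{x\in Z}\mathbb E\,\big[g_x(U\cup\{x\},\beta)\big].$$
Apply (2), use $u\ge1/2$, and average over $u$. ∎

**Lemma 2.4 (Transfer).** *Fix $\beta$, a number $z>0$, and sets $D,F$ of requests. Suppose that feasibility on $X\cup F$ is fixed before $S$ is drawn, and let $Z=(S\cup F)\setminus D$. With probability at least $1-(n+1)e^{-z}$ over $S$,*
$$\sum_{x\in X}G_x(Z,\beta)\le\frac2p\sum_{x\in S}G_x(Z,\beta)+\frac{4z}{p}.$$

*Proof.* First let $S$ contain each request of $X$ independently with probability $p$. Independently give every $x\in X\cup F$ a uniform priority $u_x\in[0,1]$ and a uniform group in $[r]$. Call these choices $\omega$.

Let $U_x$ consist of the members of $Z$ that lie in the group of $x$ and have smaller priority. Put
$$h_x=\mathbf 1[u_x\ge1/2]\cdot g_x(U_x\cup\{x\},\beta).$$
For fixed $S$, we have $\mathbb E_\omega h_x=G_x(Z,\beta)/2$.

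Fix $\omega$ and expose membership in $S$ in increasing order of priority. The value $h_x\in[0,1]$ is determined before $x$ is exposed. The conditional expectation of $e^{-h_x\mathbf 1[x\in S]}$ is then $1-p(1-e^{-h_x})\le e^{-ph_x/2}$. Multiplying over $x$ gives
$$\mathbb E_S\exp\Big(\frac p2\sum_{x\in X}h_x-\sum_{x\in S}h_x\Big)\le1 .$$
Averaging over $\omega$ and applying Jensen's inequality, we get
$$\mathbb E_S\exp\Big(\frac p4\sum_{x\in X}G_x(Z,\beta)-\frac12\sum_{x\in S}G_x(Z,\beta)\Big)\le1 .$$
By Markov's inequality, the desired bound fails with probability at most $e^{-z}$.

Finally, condition on $|S|=pn$. This is the most likely size, so it has probability at least $1/(n+1)$. ∎

Call $Z$ *$\eta$-representative* if
$$\sum_{x\in X}G_x(Z,\beta)\le K|\beta|+\eta\qquad\text{for every }\beta .$$

**Corollary 2.5.** *With probability at least $1-n^{-2}$, the sample $S$ is $0$-representative.*

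*Proof.* For the empty sequence the sum is zero, since $X$ is solvable. For other $\beta$, combine Lemma 2.3 with Lemma 2.4, taking $D=F=\emptyset$ and $z=5|\beta|\ln n$. There are at most $n^\ell$ sequences of length $\ell$. The total failure probability is therefore at most $(n+1)\sum_{\ell\ge1}n^{-4\ell}\le n^{-2}$. ∎

**Lemma 2.6.** *Let $Z$ be $\eta$-representative. Suppose that each copy draws its pool from a distribution within total variation distance $1/8$ of an $r$-pool of $Z$. Then, for every arrival sequence, the expected number of leftover requests is at most $n^{-2}+6\eta$.*

*Proof.* Consider one layer, and condition on the sequence $Y$ that reaches it. This sequence is independent of the layer's coins. Let $\beta$ keep each member of $Y$ independently with probability $1/M$.

Consider the copy to which $x\in Y$ is offered. Its earlier offers are distributed as the part of $\beta$ before $x$, and they are independent of its pool and coins. By Lemma 2.2,
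$$\Pr[x\text{ is accepted}]\ge\tfrac12-\tfrac18-\tfrac32\,\mathbb E_\beta G_x(Z,\beta).$$
Summing over $Y$, the expected number of accepted requests is at least
$$\tfrac38|Y|-\tfrac32\big(K|Y|/M+\eta\big)\ge\tfrac14|Y|-\tfrac32\eta .$$
So at most $\frac34|Y|+\frac32\eta$ requests pass to the next layer in expectation. After $R$ layers, the expected number is at most $(3/4)^Rn+6\eta\le n^{-2}+6\eta$. ∎

For $k=0$, these two statements show that $RM$ copies serve every request with probability at least $1-2n^{-2}$.

### 2.2 $(p,k)$-Adversarially Robust Model

We run the same algorithm with different parameters.

**Proposition 2.7.** *In each case below, with probability at least $1-n^{-2}$ over $S$, the stated bound holds for every corruption and arrival sequence.*

1. *Run the algorithm on $S'$ with $r=16k+1$. The expected number of leftover requests is at most $1$.*
2. *In the fixed-universe version with $k\ge1$, run it on a largest solvable subset of $S'$ with $r=1$. The expected number of leftover requests is $O(k\log N/p)$.*

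*Proof.* (1) Couple the $r$-pools of $S$ and $S'$ by using the same $u$ and the same coins on $S\cap S'$. They differ with probability at most $2k/r\le1/8$. Now apply Corollary 2.5 and Lemma 2.6 to the clean sample $S$.

(2) Let $Z$ be the chosen subset. Since $S\cap S'$ is solvable, $Z$ omits at most $k$ members of $S'$. Thus $Z=(S\cup F)\setminus D$ for some $F,D\subseteq\Omega$ with $|F|\le k$ and $|D|\le2k$. There are at most $(N+1)^{3k}$ such pairs.

Apply Lemma 2.4 to every such pair and every $\beta$, with
$$z=5(|\beta|+1)\ln n+3k\ln(N+1).$$
The total failure probability is at most $(n+1)\sum_{\ell\ge0}n^{-4\ell-5}\le n^{-2}$. By Lemma 2.3,
$$\sum_{x\in S}G_x(Z,\beta)\le 2k+4|\beta|\log(m+1).$$
Hence $Z$ is $\eta$-representative for
$$\eta=\frac{4k+20\ln n+12k\ln(N+1)}{p}=O\Big(\frac{k\log N}{p}\Big),$$
and Lemma 2.6 applies. ∎

*Proof of Theorems 1.1 and 1.3.* The algorithm has $RM=O\big(\frac{\log n}{p}(r\log m+\log n)\big)$ copies. The exceptional samples add at most $1/n$ to the expected number of leftover requests. Theorem 1.3 follows from part (2). For Theorem 1.1, use part (1) and give each leftover request its own copy. ∎

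## 3 Online Partitioning and Graph Coloring

### 3.1 Arbitrary Hereditary Partitioning

*Proof of Theorem 1.4.* For a guess $m$, call an assignment to $[m]$ feasible if the requests receiving each action form an admissible set. The input is solvable once $m\ge\mathrm{OPT}$. Compute $M$ with $n$ in place of $m$, which can only help Lemma 2.6, and let $Q=RM$.

Run phases with guesses $m=2,4,8,\ldots$ and fresh coins. Each leftover request receives its own part. A phase ends when it has produced $Qm$ leftover requests. So a phase uses at most $2Qm$ parts, and no guess exceeds $n$.

Let $L$ be the relevant bound in Proposition 2.7. Except with probability $(\log n)/n^2$, the sample satisfies that proposition for all guesses between $\mathrm{OPT}$ and $n$. The exceptional samples contribute $O(1)$ to the expectation, because there are never more than $n$ nonempty parts.

Fix a non-exceptional sample. Let $m_0$ be the least power of two that is at least $\max\{2,\mathrm{OPT},4L/Q\}$. Condition on the history before a phase with guess $m\ge m_0$, and imagine running that phase on all remaining requests. By Markov's inequality, it reaches $Qm$ leftovers with probability at most $1/4$.

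The expected number of parts is therefore
$$O\Big(Qm_0\sum_{j\ge0}2^j4^{-j}\Big)=O(Q\cdot\mathrm{OPT}+L).$$
The two cases of Proposition 2.7 give the two bounds. For $k=0$, the two algorithms coincide whenever $m\ge\mathrm{OPT}$, and part (1) applies. ∎

### 3.2 Graph Coloring in Polynomial Time

We now prove Theorem 1.5. Assume that $c\le n$ and that $n$ is large. Set
$$h=\lceil\log n\rceil+1,\quad q=\frac{p}{4(k+1)h(h+1)},\quad \lambda=\frac1{1000\ln n},\quad \Delta=\frac{6\ln n}{\lambda},\quad \Gamma=8h\Delta .$$

#### 3.2.1 The Algorithm

Suppose first that we have $h(h+1)$ independent clean samples, each containing every vertex independently with probability $q$. A *run* has $h$ rounds. Each round starts with a residual set $W$, initially $X$, and uses $h+1$ fresh samples. Denote their intersections with $W$ by $S_0,\ldots,S_h$.

1. Compute a proper coloring $\phi:S_0\to[c]$ offline. Form $P$ by keeping each vertex of $S_0$ independently with probability $\lambda$. For $x\in W$, let $L_0(x)$ be the set of colors that do not appear on neighbors of $x$ in $P$.

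2. For $t=1,\ldots,h$, define
$$\mathrm{load}_t(x,i;Y)=\sum_{\substack{y\in Y,\ y\sim x\\ i\in L_{t-1}(y)}}\frac1{|L_{t-1}(y)|},\qquad L_t(x)=\{i\in L_{t-1}(x):\mathrm{load}_t(x,i;S_t)\le\Gamma\}.$$

3. Pass $W'=\{x\in W:L_h(x)=\emptyset\}$ to the next round.

4. When $x\in W\setminus W'$ arrives, take the first $t$ with $|L_t(x)|\ge|L_{t-1}(x)|/2$. Such a $t$ exists because $c<2^h$. Choose $i\in L_t(x)$ uniformly and put $x$ in this round's group $(t,i)$.

Each group is colored by First-Fit from its own palette. Vertices remaining after the last round receive distinct new colors. The lists of a vertex depend only on its edges to the samples, so all of this can be computed online in polynomial time.

#### 3.2.2 Analysis

Write $\mu=q|W|$, and let $C$ be a sufficiently large constant.

**Lemma 3.1.** *If $\mu\ge C\ln^2n$, then $|W'|\le|W|/2$ with probability $1-O(n^{-4})$.*

*Proof.* By Chernoff and union bounds, the following hold with the stated probability:

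- $|S_t|\le2\mu$ for all $t$, and $|P|\le2\lambda\mu$.
- Whenever $i\in L_0(y)$, the vertex $y$ has at most $\Delta$ neighbors in $\phi^{-1}(i)$.

For the second item, $P$ misses a given set of more than $\Delta$ vertices of $S_0$ with probability at most $n^{-6}$.

Exchanging the order of summation now gives
$$\sum_{v\in S_0}\mathrm{load}_t(v,\phi(v);S_t)\le|S_t|\Delta\le2\mu\Delta .$$
Every $v\in S_0$ starts with $\phi(v)$ in its list. At each step, at most $2\mu\Delta/\Gamma=\mu/(4h)$ of these vertices lose their own color. Thus $|W'\cap S_0|\le\mu/4$.

Given $S_1,\ldots,S_h$, the set $W'$ is determined by $P$ and its colors. For $|P|\le2\lambda\mu$, this leaves at most $(n^2+1)^{2\lambda\mu}\le e^{\mu/100}$ candidates for $W'$. A fixed set larger than $|W|/2$ has at most $\mu/4$ members in $S_0$ with probability at most $e^{-\mu/16}$. A union bound over the candidates completes the proof. ∎

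**Lemma 3.2.** *With probability $1-O(n^{-4})$, every group of a round induces a graph of maximum degree at most $8\Gamma/q$.*

*Proof.* The lists $L_{t-1}$ are independent of $S_t$. Given these lists, $\mathrm{load}_t(x,i;S_t)$ is a sum of independent terms in $[0,1]$ with mean $q\cdot\mathrm{load}_t(x,i;W)$. By Chernoff and union bounds, with the stated probability we have $\mathrm{load}_t(x,i;W)\le2\Gamma/q$ whenever $i\in L_t(x)$.

Now fix all the lists. A vertex $y$ joins group $(t,i)$ only if $i\in L_{t-1}(y)$, and then with probability at most $2/|L_{t-1}(y)|$. So for $i\in L_t(x)$, the expected number of neighbors of $x$ in that group is at most $4\Gamma/q$. The choices are independent, and another Chernoff bound finishes the proof. ∎

*Proof of Theorem 1.5.* By the two lemmas, with probability $1-O(n^{-4}\log n)$ a clean run uses at most
$$B=h^2c\,(8\Gamma/q+1)+C\ln^2n/q=O\big((k+1)c\log^7n/p\big)$$
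colors on every arrival sequence.

We generate the $h(h+1)$ samples from $S$ as follows. Independently give each vertex of $S$ a pattern saying which samples contain it. Each nonempty pattern gets $1/p$ times its probability under independent $q$-coins. A vertex of $S$ is then used with probability at most $1/(4(k+1))$.

If $S$ were formed by independent $p$-coins, this would give exactly the required distribution. Conditioning on $|S|=pn$ multiplies the failure probability by at most $n+1$, leaving it below $n^{-2}$. Hence, for all but a $4n^{-2}$-fraction of samples $S$, a clean run fails with probability at most $1/4$.

Give each false vertex the pattern of the vertex it replaced. A run on $S'$ then agrees with the clean run with probability at least $3/4$, so it succeeds with probability at least $1/2$.

Abort a run if it would exceed $B$ colors or if an offline coloring exceeds $c$ colors. In that case, give the current vertex a new color and start an independent run with new palettes. For non-exceptional $S$, the expected number of runs is at most two. The exceptional samples contribute $O(1)$ colors in expectation. ∎

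## 4 Lower Bounds

### 4.1 $p$-Sample Model

*Proof of Theorem 1.2(1).* Let $n$ be large, and put $w=\lceil1/p\rceil$, $J=\lfloor n^{1/4}\rfloor$ and $d=\frac18\ln n$. Blocks $B_J,B_{J-1},\ldots,B_{\lceil d\rceil}$ of $w$ requests each arrive in this order. Together they contain at most $2\sqrt n$ requests. The other requests are unconstrained.

Each $x\in B_i$ has an independent, uniformly random *correct* action in $[n]$. A wrong action of $x$ conflicts with all later requests of $B_i$. Also, independently for each wrong action and each later block $B_j$, it conflicts with all of $B_j$ with probability
$$q_{ij}=\frac{d}{2\sqrt{ij}}\le\frac12 .$$
An assignment is feasible if none of its actions conflicts with a request in its domain. The correct actions show that the input is solvable.

By Yao's principle it suffices to consider a deterministic algorithm. Call a block *hidden* if it misses $S$, and let $\Sigma$ be the sum of $1/j$ over the hidden blocks $B_j$. A block is hidden with probability at least $(1-1.1p)^w=\Omega(1)$. Thus $\mathbb E\,\Sigma=\Omega(\log n)$, while always $\Sigma\le\ln n$. From now on, fix $S$.

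**The algorithm chooses wrong actions.** Let $x$ belong to a hidden block $B_i$. When $x$ arrives, the only available information about its correct action is the table of conflicts between its actions and later non-hidden blocks. Given this table, the correct action is uniform among the empty rows.

Since $\sum_{j<i}q_{ij}\le d$, each wrong action independently has an empty row with some probability $\rho\ge e^{-2d}=n^{-1/4}$. So the algorithm is correct with probability at most
$$\mathbb E\,\frac1{1+\mathrm{Bin}(n-1,\rho)}\le\frac1{n\rho}\le n^{-3/4}.$$
With probability at least $3/4$, it is therefore wrong on every request of every hidden block.

**Heavy copies are rarely usable.** Put $\Lambda=\ln(4\ln^2n)$, $\theta=2\Lambda/d$ and $Q=w\ln^2n$. A wrongly assigned request from a hidden block $B_i$ adds *weight* $1/\sqrt i$ to its copy. A copy is *heavy for $j$* if its weight just before $B_j$ arrives is at least $\theta\sqrt j$.

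If $B_j$ is hidden, the coins governing conflicts with it are independent of the history before its arrival. A heavy copy thus has no conflict with $B_j$ with probability at most
$$\exp\Big(-\frac d{2\sqrt j}\cdot\theta\sqrt j\Big)=e^{-\Lambda}.$$
Let $H_j$ count the heavy copies without such a conflict among the first $\lfloor Q\rfloor$ copies opened. Then $\mathbb E H_j\le Qe^{-\Lambda}=w/4$.

**Charging.** Let $V$ be the number of copies used, and suppose first that $\mathbb EV\le Q/4$. With probability at least $1/2$, we have $V\le Q$ and all actions in hidden blocks are wrong. On this event, each hidden block $B_j$ occupies $w$ distinct copies, of which at most $H_j$ are heavy. So, in expectation, at least $w/2-w/4$ requests of $B_j$ receive wrong actions in copies that are not heavy for $j$.

Let each such request charge $1/j$ to its copy. The expected total charge is at least $w\Sigma/4$.

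Consider one copy and the last block $B_j$ that charges it. This block charges it only once. The copy was not heavy for $j$, so its earlier charges sum to
$$\sum\frac1i\le\frac1{\sqrt j}\sum\frac1{\sqrt i}<\theta .$$
Each copy therefore receives at most $\theta+1/d$, and
$$\mathbb EV\ge\frac{w\,\Sigma\,d}{4(2\Lambda+1)}.$$
The same inequality holds if $\mathbb EV>Q/4$, because $\Sigma d\le\ln^2n$. Averaging over $S$ gives $\Omega\big(\frac{\log^2n}{p\log\log n}\big)$. ∎

### 4.2 $(p,k)$-Adversarially Robust Model

*Proof of Theorem 1.2(2) and (3).* We use the concealment argument of [HKLNP26]. Take a hard instance on $w=\lfloor(k+1)/(2p)\rfloor$ requests and pad it with unconstrained requests. By Markov's inequality, at most $k$ hard requests are sampled with probability at least $1/2$. The adversary replaces them with unconstrained dummies, which needs a universe of size only $n+k$. The algorithm then faces the hard instance with no information about it.

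For (2), give each hard request a uniformly random correct action in $\{1,2\}$. The wrong action conflicts with every later hard request. Each request that the algorithm serves gets the wrong action with probability $1/2$, and no two wrongly assigned requests share a copy. So copies plus unserved requests number at least $w/4$ in expectation. Without a sample, the same instance with $w=n$ forces $\Omega(n)$ copies.

For (3), use the theorem of Halldórsson and Szegedy [HS94]: for every randomized online algorithm, some obliviously presented $w$-vertex graph of chromatic number $O(\log w)$ forces $\Omega(w/\log w)$ colors in expectation. The padding and the dummies are isolated vertices. ∎

## 5 Closing Remarks

For hereditary partitioning, a corrupted sample reduces the trivial ratio $n$ to $\widetilde O((k+1)/p)$, and graph coloring shows that no general bound can be much smaller.

Three questions remain. First, for $m=n$ and $p\ge n^{-1/4}$, our bounds on the number of copies differ by $O(\log\log n)$ without corruption, and by up to $O(\log^2n)$ for large $k$. Second, we do not know whether the additive bound of Theorem 1.4 holds for coloring when false vertices can be invented after sampling. Third, our analysis does not cover an adversary who adapts the order to the algorithm's random decisions.

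## References

- [AFGS22] C. J. Argue, A. Frieze, A. Gupta, C. Seiler. Learning from a sample in online algorithms. NeurIPS 2022.
- [AK02] N. Alon, M. Krivelevich. Testing $k$-colorability. SIAM J. Discrete Math., 2002.
- [BV25] G. Blanc, G. Valiant. Adaptive and oblivious statistical adversaries are equivalent. STOC 2025.
- [FSW26] M. Faw, S. Singla, Y. Wang. Online allocation using few samples. arXiv:2609.17343.
- [FZ21] V. Feldman, T. Zrnic. Individual privacy accounting via a Rényi filter. NeurIPS 2021.
- [GGR98] O. Goldreich, S. Goldwasser, D. Ron. Property testing and its connection to learning and approximation. J. ACM, 1998.
- [GHK+14] O. Göbel, M. Hoefer, T. Kesselheim, T. Schleiden, B. Vöcking. Online independent set beyond the worst-case: secretaries, prophets, and periods. ICALP 2014.
- [GKL24] A. Gupta, G. Kehne, R. Levin. Set covering with our eyes wide shut. SODA 2024.
- [HKLNP26] A. Hebbar, R. Kumar, R. Levin, J. Naor, D. Panigrahi. Online algorithms with a sample: tight bounds and adversarial robustness. arXiv:2609.21889.
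- [HS94] M. M. Halldórsson, M. Szegedy. Lower bounds for on-line graph coloring. Theoret. Comput. Sci., 1994.
- [Ira94] S. Irani. Coloring inductive graphs on-line. Algorithmica, 1994.
- [KKT95] D. Karger, P. Klein, R. Tarjan. A randomized linear-time algorithm to find minimum spanning trees. J. ACM, 1995.
- [KNR20] H. Kaplan, D. Naori, D. Raz. Competitive analysis with a sample and the secretary problem. SODA 2020.
- [KTY24] K. Kawarabayashi, M. Thorup, H. Yoneda. Better coloring of 3-colorable graphs. STOC 2024.
- [KYY26] K. Kawarabayashi, H. Yoneda, M. Yoneda. Online graph coloring: competitive ratios separating randomized and deterministic algorithms. arXiv:2611.14513.
- [Rub16] A. Rubinstein. Beyond matroids: secretary problem and prophet inequality with general constraints. STOC 2016.
- [Vis92] S. Vishwanathan. Randomized online graph coloring. J. Algorithms, 1992.
- [VY21] N. Varma, Y. Yoshida. Average sensitivity of graph algorithms. SODA 2021.
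- [YY26] H. Yoneda, M. Yoneda. Online graph coloring with random arrivals. arXiv:2610.23824.
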